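# Strong pseudomonotonicity and the Bregman Lipschitz-type condition: averaged kernels and 2-uniform convexity

Claude

*Autonomous unpublished manuscript*

**Abstract.** The strong convergence theorem for Zeghad's modified Bregman extragradient algorithm assumes a bifunction that is strongly pseudomonotone, convex in its second variable, and of Lipschitz type with respect to the Bregman distance of a kernel. We determine where these assumptions can hold together. On a closed convex set with nonempty interior, they can be met with some kernel if and only if the Banach space has an equivalent 2-uniformly convex norm. The given kernel need not be strongly convex. We prove, however, that if the feasible set is bounded and the kernel is bounded on it, then some limit of averages of rescaled translates of the kernel and squares of linear functionals is strongly convex, with constants independent of the space. This also characterizes the bounded feasible sets covered by the convergence theorem. For unit balls of finite dimension at least two, it gives the best possible condition number up to an absolute factor.

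**Keywords** Equilibrium problem, Bregman distance, strong pseudomonotonicity, Lipschitz-type condition, uniform convexity

**AMS 2010 subject classifications** 47H05, 46B03, 65K15

## 1. Introduction

Let $\mathcal S$ be a nonempty closed convex subset of a real Banach space $E$. The equilibrium problem for $B:\mathcal S\times\mathcal S\to\mathbb R$ is to

$$\text{find } v^*\in\mathcal S\ \text{ such that }\ B(v^*,t)\ge 0\quad\forall t\in\mathcal S. \tag{1}$$

The choice $B(v,t)=\langle Fv,t-v\rangle$ with $F:\mathcal S\to E^*$ gives a variational inequality.

Hieu, Quy and Vy [7] solved (1) in Hilbert spaces by an extragradient method with adaptive step sizes. Eskandani and Raeisi [6] carried the method to reflexive spaces by means of a Bregman distance $D_\varphi$. Zeghad [13] added two parameters $\tau,\mu$ and allowed the step sizes $\varrho_m$ to increase:

$$
\begin{cases}
t_m=\arg\min_{t\in\mathcal S}\big(\tau\varrho_mB(v_m,t)+D_\varphi(t,v_m)\big),\\
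v_{m+1}=\arg\min_{t\in\mathcal S}\big(\mu\varrho_mB(t_m,t)+D_\varphi(t,v_m)\big).
\end{cases}\tag{2}
$$

The strong convergence result [13, Theorem 3.2] rests on the two conditions

$$B(v,t)\ge0\ \Longrightarrow\ B(t,v)\le-\gamma\|v-t\|^2, \tag{3}$$

$$B(v,t)+B(t,w)\ge B(v,w)-L_1D_\varphi(t,v)-L_2D_\varphi(w,t). \tag{4}$$

The first is measured by the squared norm and the second by $D_\varphi$, and no inequality between these two quantities is assumed. This suggests a question: *if the kernel $\varphi$ may be chosen freely, in which spaces and on which feasible sets can (3) and (4) hold together?*

For a strongly *monotone* bifunction, taking $w=v$ in (4) shows at once that $\varphi$ is strongly convex. Under (3) this conclusion is false, and it can remain false after any continuous quadratic form is added to $\varphi$ (Example 4.1).

We answer the question for bifunctions that are convex in the second variable.

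- If $\mathcal S$ is bounded and $\varphi$ is bounded on it, some pointwise limit of convex combinations of the functions
$$x\mapsto \frac{4096\max\{L_1,L_2\}}{\gamma}\,\varphi\Big(\frac{x+y}2\Big)+4\langle\xi,x\rangle^2,\qquad y\in\mathcal S,\ \|\xi\|\le1,$$
is strongly convex on $\mathcal S$ with constant $1$ (Theorem 3.1).
- On a bounded feasible set in a reflexive space, the hypotheses of [13, Theorem 3.2] can be met exactly when some kernel of the class used there is strongly convex on that set (Theorem 3.2).
- On a feasible set with nonempty interior, they can be met exactly when $E$ has an equivalent 2-uniformly convex norm. Dropping the regularity assumptions of [13] on the kernel gives no further spaces (Theorem 3.3).

The closest earlier results relate uniformly convex *functions* to renormings. See Pisier [11], Zălinescu [12], Borwein, Guirao, Hájek and Vanderwerff [3] and, for sets without interior, Lancien and Raja [9, Proposition 2.1]. Here such a function must first be constructed. For differentiable operators, Crouzeix and Ferland [4] showed that generalized monotonicity controls the derivative on the hyperplane annihilated by $Fv$, and our Lemma 3.1 is a derivative-free relative of that fact. A single quadratic form that is positive definite on a hyperplane can be repaired by adding a square (Debreu [5]). In our setting the deficient direction moves with the point. We handle it by symmetrizing over pairs of points, followed by a minimax argument of the kind used for Pietsch's domination theorem [10].

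Section 2 collects definitions and standard facts. Section 3 contains the main results, Section 4 gives examples, and Section 5 concludes.

## 2. Preliminaries

From now on $\mathcal S$ is a nonempty convex subset of a real Banach space $E$. Closedness and reflexivity are assumed only where stated.

**Definition 2.1.** A *kernel* on $\mathcal S$ is a continuous, convex, Gâteaux differentiable real function $\varphi$ on an open convex set containing $\mathcal S$. Its Bregman distance and symmetrized distance are

$$D_\varphi(t,v)=\varphi(t)-\varphi(v)-\langle\nabla\varphi(v),t-v\rangle,$$

$$\Sigma_\varphi(v,t)=D_\varphi(t,v)+D_\varphi(v,t)=\langle\nabla\varphi(t)-\nabla\varphi(v),t-v\rangle.$$

When $E$ is reflexive, a kernel $\varphi:E\to\mathbb R$ is *regular* if it is a supercoercive Legendre function that is bounded, uniformly Fréchet differentiable and totally convex on bounded sets. These are conditions $(C_1)$–$(C_3)$ of [13], with boundedness and uniformity understood, as usual, on bounded sets.

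**Definition 2.2.** For a convex function $\psi$, put

$$\Delta_h\psi(x)=\psi(x+h)+\psi(x-h)-2\psi(x).$$

We call $\psi$ *uniformly convex of order $s$ on $\mathcal S$*, with constant $\sigma>0$, if $\Delta_h\psi(x)\ge\sigma\|h\|^s$ whenever $x\pm h\in\mathcal S$. For $s=2$ we say *strongly convex*.

The map $h\mapsto\Delta_h\psi(x)$ is convex and even and vanishes at $0$. It is therefore nondecreasing along rays.

**Lemma 2.1.** *Let $E$ be reflexive. A convex function $\psi:E\to\mathbb R$ is a regular kernel if and only if:*

(a) *$\psi$ is supercoercive and bounded on bounded sets;*

(b) *for each $R>0$, $\ \sup\{\Delta_h\psi(x):\|x\|\le R,\ \|h\|\le r\}=o(r)$ as $r\to0$;*

(c) *for all $R,r>0$, $\ \inf\{\Delta_h\psi(x):\|x\|\le R,\ \|h\|=r\}>0$.*

*Proof.* Under (a), $\psi$ is continuous. For $\xi\in\partial\psi(x)$, the number $\Delta_h\psi(x)$ is the sum of the two nonnegative remainders $\psi(x\pm h)-\psi(x)\mp\langle\xi,h\rangle$. Thus (b) is equivalent to uniform Fréchet differentiability on bounded sets. The inequalities $\Delta_h\psi(x)\ge D_\psi(x+h,x)$ and $D_\psi(x+2h,x)\ge\Delta_h\psi(x+h)$ show that (c) is equivalent to total convexity on bounded sets. Finally, (a), (c) and reflexivity imply that $\psi-\xi$ has exactly one minimizer for each $\xi\in E^*$. Together with (b), this gives the Legendre property. □

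A norm is *$s$-uniformly convex* if its modulus of convexity is at least $c\varepsilon^s$ for some $c>0$. We write $s'=s/(s-1)$.

**Lemma 2.2** ([2, 11, 12]).

(i) *For $s\ge2$, a norm is $s$-uniformly convex if and only if its $s$-th power is uniformly convex of order $s$ on $E$. This holds if and only if the dual norm satisfies $\Delta_h(\|\cdot\|_*^{s'})(\xi)\le C\|h\|_*^{s'}$ for some $C$ and all $\xi,h\in E^*$.*

(ii) *For $s>1$, a norm is uniformly smooth (respectively, uniformly convex) if and only if its $s$-th power satisfies (b) (respectively, (c)). A norm is uniformly smooth if and only if its dual norm is uniformly convex.*

(iii) *A uniformly convex space is reflexive and has an equivalent uniformly smooth norm.*

(iv) *An infinite-dimensional space $L^p$, $1<p<\infty$, has an equivalent $s$-uniformly convex norm if and only if $s\ge\max\{p,2\}$.*

The next lemma is also standard: compare [3] for (i) and Asplund's averaging of norms [1] for (ii). We include the proofs in order to keep track of the exponent.

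**Lemma 2.3.** *Let $s\ge2$.*

(i) *If a closed ball of positive radius carries a bounded convex function that is uniformly convex of order $s$, then $E$ has an equivalent $s$-uniformly convex norm.*

(ii) *If $E$ has such a norm, some regular kernel is uniformly convex of order $s$ on $E$.*

*Proof.* (i) We may assume that the function $\psi$ is defined on the unit ball. The function $u(x)=\Delta_x\psi(0)$ is even and convex. For some $M\ge\sigma>0$ it satisfies $\sigma\|x\|^s\le u(x)\le M\|x\|$ and $\Delta_hu\ge2\sigma\|h\|^s$. Hence $K=\{u\le\sigma2^{-s}\}$ is a symmetric convex neighbourhood of $0$ inside the ball of radius $1/2$.

Let $x\pm h\in K$ and $\eta=\sigma\|h\|^s/M\le1$. Then $u(x)\le\sigma2^{-s}-\sigma\|h\|^s$, so

$$u((1+\eta)x)\le(1-\eta)u(x)+\eta u(2x)\le u(x)+\eta M\le\sigma2^{-s}.$$

The gauge of $K$ at $x$ is therefore at most $1/(1+\eta)\le1-\eta/2$. This gauge is the required norm.

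(ii) Let $\|\cdot\|$ be $s$-uniformly convex and let $|\cdot|$ be an equivalent uniformly smooth norm. The norms $N_k=(|\cdot|^s+k^{-1}\|\cdot\|^s)^{1/s}$ are $s$-uniformly convex. Their duals satisfy $\Delta_h(N_k^*)^{s'}\le C_k\|h\|_*^{s'}$ and converge, uniformly on bounded sets, to the uniformly convex norm $|\cdot|_*$. Define an equivalent norm on $E^*$ by

$$(N^*)^{s'}=\sum_{k\ge1}\frac{2^{-k}}{1+C_k}\,(N_k^*)^{s'}.$$

Then $\Delta_h(N^*)^{s'}\le\|h\|_*^{s'}$. For given $R,r$, the infimum in (c) is positive for $(N_k^*)^{s'}$ when $k$ is large, and hence for $(N^*)^{s'}$. So $N^*$ is uniformly convex. Its predual norm $N$ is uniformly smooth and $s$-uniformly convex, and $N^s$ is the required kernel. □

## 3. Main results

Let $\varphi$ be a kernel on $\mathcal S$ and let $q\ge2$. The case considered in [13] is $q=2$.

**Assumption 3.1.** The bifunction $B:\mathcal S\times\mathcal S\to\mathbb R$ satisfies the following.

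- $(H_1)$ There is $\gamma>0$ such that $B(v,t)\ge0$ implies $B(t,v)\le-\gamma\|v-t\|^q$.
- $(H_2)$ Inequality (4) holds on $\mathcal S$ with $L_1,L_2>0$. We put $L=\max\{L_1,L_2\}$.
- $(H_3)$ $B(v,\cdot)$ is convex for each $v\in\mathcal S$.

We then call $(\varphi,B)$ an *admissible pair of order $q$*. Apart from regularity of the kernel, the remaining hypotheses on the problem in [13, Theorem 3.2] are as follows.

**Assumption 3.2.** Each $B(v,\cdot)$ is subdifferentiable, problem (1) has a solution, and $B(v_m,t_m)\to0$ for all bounded sequences in $\mathcal S$ with $\|v_m-t_m\|\to0$.

Our necessary conditions use only Assumption 3.1. In particular, $B$ need not be bounded, or continuous in its first variable.

**Remark 3.1.** Let a kernel $\psi$ be uniformly convex of order $q$ on $\mathcal S$ with constant $\sigma$, and put $B_\psi(v,t)=\langle\nabla\psi(v),t-v\rangle$. The three-point identity gives

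$$B_\psi(v,w)-B_\psi(v,t)-B_\psi(t,w)=D_\psi(t,v)+D_\psi(w,t)-D_\psi(w,v). \tag{5}$$

Moreover, $B_\psi(v,t)+B_\psi(t,v)=-\Sigma_\psi(v,t)$ and $\Sigma_\psi(x-h,x+h)\ge2\Delta_h\psi(x)$. Thus $(\psi,B_\psi)$ is admissible of order $q$, with $L=1$ and $\gamma=2^{1-q}\sigma$. If $\psi$ is regular and $\mathcal S$ is closed, Assumption 3.2 also holds: $\nabla\psi$ is bounded on bounded sets, and the minimizer of $\psi$ on $\mathcal S$ solves (1).

### 3.1. Averaging the kernel

We first show that the kernel cannot be nearly flat in two well separated directions at the same point. For $d,d'\in E$, put

$$\delta(d,d')=\min\{\|\alpha d+\alpha' d'\|:|\alpha|+|\alpha'|=1\}.$$

**Lemma 3.1.** *Let $(\varphi,B)$ be admissible of order $q$. If $x\pm d$ and $x\pm d'$ belong to $\mathcal S$, then*

$$\max\{\Delta_d\varphi(x),\Delta_{d'}\varphi(x)\}\ge\frac{\gamma}{2\cdot4^qL}\,\delta(d,d')^q. \tag{6}$$

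*Proof.* Taking $v=t=w$ in (4) gives $B(v,v)\ge0$, and then $(H_1)$ gives $B(v,v)=0$. Taking $w=v$ in (4), we obtain

$$B(v,t)+B(t,v)\ge-L\Sigma_\varphi(v,t). \tag{7}$$

Together with $(H_1)$, this yields

$$B(v,t)=0\ \Longrightarrow\ L\Sigma_\varphi(v,t)\ge\gamma\|v-t\|^q. \tag{8}$$

We may assume that $d,d'$ are linearly independent, since otherwise $\delta(d,d')=0$. The set

$$\Gamma=\{(\alpha d+\alpha' d')/4:|\alpha|+|\alpha'|=1\}$$

is connected and symmetric. By $(H_3)$, each $B(v,\cdot)$ is continuous on the relative interior of the parallelogram $x+\operatorname{conv}\{\pm d,\pm d'\}\subset\mathcal S$. This relative interior contains the segment $[x-2h,x+2h]$ for every $h\in\Gamma$.

We claim that there are $h\in\Gamma$ and $v,t\in[x-2h,x+2h]$ such that

$$L\Sigma_\varphi(v,t)\ge\gamma\|h\|^q. \tag{9}$$

If $B(x,x+h)=0$ for some $h\in\Gamma$, the claim follows from (8). Otherwise $h\mapsto B(x,x+h)$ has constant sign on $\Gamma$. The sign is positive, because $B(x,x+h)+B(x,x-h)\ge2B(x,x)=0$.

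In that case, fix $h\in\Gamma$ and put $a=x-h$, $b=x+h$. By (7), after replacing $h$ by $-h$ if necessary,

$$B(a,b)\ge-\tfrac12L\Sigma_\varphi(a,b).$$

If $(v,t)=(a,b)$ satisfies (9), the claim holds. Suppose it does not. Since $B(x,a)>0$, we have $B(a,x)\le-\gamma\|h\|^q<0$. Since $b$ is the midpoint of $x$ and $x+2h$, convexity gives

$$B(a,x+2h)\ge2B(a,b)-B(a,x)\ge\gamma\|h\|^q-L\Sigma_\varphi(a,b)>0.$$

Hence $B(a,t)=0$ for some $t\in[x,x+2h]$. As $\|t-a\|\ge\|h\|$, the claim follows from (8).

The derivative of $\varphi$ along a line is nondecreasing. Therefore

$$
\begin{aligned}
\Sigma_\varphi(v,t)&\le\langle\nabla\varphi(x+2h)-\nabla\varphi(x-2h),4h\rangle\\
&\le2\big[\varphi(x+4h)-\varphi(x+2h)\big]+2\big[\varphi(x-4h)-\varphi(x-2h)\big]\\
&\le2\Delta_{4h}\varphi(x)\le2\max\{\Delta_d\varphi(x),\Delta_{d'}\varphi(x)\}.
\end{aligned}
$$

The last step uses $4h\in\operatorname{conv}\{\pm d,\pm d'\}$. Combining this with (9) and $\|h\|\ge\delta(d,d')/4$ proves (6). □

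For the rest of this subsection, let $\mathcal S$ be bounded and let $(\varphi,B)$ be admissible of order $q$, with $\varphi$ bounded on $\mathcal S$. For $y\in\mathcal S$ and $\xi\in E^*$ with $\|\xi\|\le1$, define

$$g_{y,\xi}(x)=A\,\varphi\Big(\frac{x+y}2\Big)+4\langle\xi,x\rangle^2,\qquad A=\frac{4\cdot32^qL}{\gamma}. \tag{10}$$

Let $\mathcal A$ be the closed convex hull of these functions in the topology of pointwise convergence on $\mathcal S$. Its members are convex and uniformly bounded on $\mathcal S$, so $\mathcal A$ is compact by Tychonoff's theorem.

**Lemma 3.2.** *For every $r>0$ there is $\psi_r\in\mathcal A$ such that*

$$\Delta_h\psi_r(x)\ge\min\{r^2,r^q\}\quad\text{whenever }\|h\|=r\text{ and }x\pm h\in\mathcal S. \tag{11}$$

*Proof.* Each pair $(x,h)$ in (11) defines a closed subset of $\mathcal A$. By compactness, it suffices to treat finitely many pairs $(x_i,h_i)$, $1\le i\le n$.

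Choose $\xi_i\in E^*$ with $\|\xi_i\|=1$ and $\langle\xi_i,h_i\rangle=r$. Put $z_{ij}=(x_i+x_j)/2$ and

$$a_{ij}=\Delta_{h_i}g_{x_j,\xi_j}(x_i)=A\,\Delta_{h_i/2}\varphi(z_{ij})+8\langle\xi_j,h_i\rangle^2\ge0.$$

Because $z_{ij}=z_{ji}$, the entries $a_{ij}$ and $a_{ji}$ test $\varphi$ at the same point. We use this to show that

$$a_{ij}+a_{ji}\ge2\min\{r^2,r^q\}\quad\text{for all }i,j. \tag{12}$$

If $|\langle\xi_j,h_i\rangle|>r/2$ or $|\langle\xi_i,h_j\rangle|>r/2$, the corresponding quadratic term exceeds $2r^2$. This covers the case $i=j$.

Otherwise, let $|\alpha|+|\alpha'|=1$. If $|\alpha|\ge1/2$, applying $\xi_i$ gives

$$\|\alpha h_i+\alpha' h_j\|\ge|\alpha|r-|\alpha'|r/2\ge r/4.$$

If $|\alpha'|\ge1/2$, applying $\xi_j$ gives the same bound. Thus $\delta(h_i/2,h_j/2)\ge r/8$. The points $z_{ij}\pm h_i/2$ and $z_{ij}\pm h_j/2$ lie in $\mathcal S$ by convexity, so Lemma 3.1 gives

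$$a_{ij}+a_{ji}\ge A\,\frac{\gamma}{2\cdot4^qL}\Big(\frac r8\Big)^q=2r^q.$$

This proves (12).

Let $\pi$ and $\lambda$ range over the probability vectors in $\mathbb R^n$. By von Neumann's minimax theorem and (12),

$$\max_\lambda\min_i\sum_ja_{ij}\lambda_j=\min_\pi\max_j\sum_i\pi_ia_{ij}\ge\min_\pi\sum_{i,j}\pi_i\pi_ja_{ij}\ge\min\{r^2,r^q\}.$$

For a maximizing $\lambda$, the function $\sum_j\lambda_jg_{x_j,\xi_j}$ satisfies (11) at all $n$ pairs. □

**Theorem 3.1.** *Let $\mathcal S$ be a bounded convex subset of a Banach space. Let $(\varphi,B)$ be admissible of order $q$, with $\varphi$ bounded on $\mathcal S$.*

(i) *If $q=2$, some $\psi\in\mathcal A$ is strongly convex on $\mathcal S$ with constant $1$.*

(ii) *For every $s>q$, some $\psi\in\mathcal A$ is uniformly convex of order $s$ on $\mathcal S$.*

*Proof.* (i) Let $x\pm h\in\mathcal S$ and $0<r\le\|h\|$. Put $e=rh/\|h\|$ and $n=\lfloor\|h\|/r\rfloor$. Then

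$$\Delta_h\psi_r(x)\ge\Delta_{ne}\psi_r(x)=\sum_{|j|<n}(n-|j|)\,\Delta_e\psi_r(x+je)\ge n^2r^2\ge(\|h\|-r)^2.$$

Any cluster point $\psi\in\mathcal A$ of the sequence $(\psi_{1/k})$ therefore satisfies $\Delta_h\psi(x)\ge\|h\|^2$.

(ii) Put $\varepsilon=s-q$ and $\psi=(1-2^{-\varepsilon})\sum_{k\ge0}2^{-k\varepsilon}\psi_{2^{-k}}\in\mathcal A$. Given $x\pm h\in\mathcal S$ with $h\ne0$, take the least $k\ge0$ with $2^{-k}\le\|h\|$. Then

$$\Delta_h\psi(x)\ge(1-2^{-\varepsilon})2^{-ks}\ge(1-2^{-\varepsilon})\min\{1,\|h\|/2\}^s.$$

Since $\mathcal S$ is bounded, the assertion follows. □

### 3.2. The range of the strong convergence theorem

**Theorem 3.2.** *Let $\mathcal S$ be a bounded closed convex subset of a reflexive space. The following are equivalent.*

(i) *There is an admissible pair of order 2 on $\mathcal S$ with a regular kernel.*

(ii) *Some regular kernel is strongly convex on $\mathcal S$.*

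(iii) *There is a pair as in* (i) *that also satisfies Assumption 3.2.*

*Proof.* Remark 3.1 gives (ii)⇒(iii), and (iii)⇒(i) is trivial.

Assume (i). The functions (10) are now defined on all of $E$. Since $y$ ranges over a bounded set, they satisfy conditions (a)–(c) of Lemma 2.1 with bounds independent of $y$ and $\xi$. These bounds are linear inequalities in finitely many values of the function, so they pass to convex combinations and pointwise limits.

Hence the closed convex hull of the functions (10) in $\mathbb R^E$ is compact and consists of regular kernels. Its image under restriction to $\mathcal S$ is compact and convex, and so contains $\mathcal A$. Theorem 3.1(i) now gives (ii). □

**Theorem 3.3.** *Let $\mathcal S$ be a closed convex set with nonempty interior in a Banach space $E$. The following are equivalent.*

(i) *There is an admissible pair of order 2 on $\mathcal S$.*

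(ii) *$E$ has an equivalent 2-uniformly convex norm.*

(iii) *$E$ is reflexive, and there is an admissible pair of order 2 on $\mathcal S$ that has a regular kernel and satisfies Assumption 3.2.*

*For $q>2$, an admissible pair of order $q$ on $\mathcal S$ yields an equivalent $s$-uniformly convex norm for every $s>q$. Conversely, an equivalent $q$-uniformly convex norm yields* (iii) *with order $q$.*

*Proof.* Let $(\varphi,B)$ be admissible of order $q\ge2$. By continuity, $\varphi$ is bounded on some closed ball contained in $\mathcal S$, and the pair remains admissible on that ball. Theorem 3.1 and Lemma 2.3(i) give the asserted norms.

Conversely, an equivalent $q$-uniformly convex norm makes $E$ reflexive. Lemma 2.3(ii) and Remark 3.1 then give a pair as in (iii), of order $q$. The implication (iii)⇒(i) is trivial. □

**Corollary 3.1.** *Let $\mathcal S\subset E$ be closed and convex with nonempty interior.*

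(i) *If $E$ is an infinite-dimensional space $L^p$, $1<p<\infty$, then $\mathcal S$ carries an admissible pair of order $q\ge2$ if and only if $q\ge p$. In particular, for $p>2$ no kernel and bifunction on $\mathcal S$ satisfy the hypotheses of [13, Theorem 3.2].*

(ii) *If $E$ has Rademacher type 2, then $\mathcal S$ carries an admissible pair of order 2 if and only if $E$ is isomorphic to a Hilbert space.*

*Proof.* Part (i) follows from Theorem 3.3 and Lemma 2.2(iv). For (ii), a 2-uniformly convex space has cotype 2, and a space of type 2 and cotype 2 is isomorphic to a Hilbert space by Kwapień's theorem [8]. The converse holds because Hilbert norms are 2-uniformly convex. □

**Remark 3.2.** The restriction comes from the exponent in (3), and the convergence proof for (2) does not need that exponent. Let $\mathcal S$ be closed, let $(\varphi,B)$ be admissible of order $q$ with a regular kernel, and let Assumption 3.2 hold. Choose the parameters as in [13], where $\zeta\in(0,1)$ is the constant in the step size rule and $\tau\zeta<1$. Inequality (14) of [13] and $(H_1)$ give, whenever $\tau\zeta\varrho_m\le\varrho_{m+1}$,

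$$D_\varphi(v^*,v_{m+1})\le D_\varphi(v^*,v_m)-\mu\varrho_m\gamma\|t_m-v^*\|^q. \tag{13}$$

By [13, Lemma 3.1], $\varrho_m$ has a positive limit. So (13) holds for all large $m$, and $t_m\to v^*$. Since $\|t_m-v_m\|\to0$ by [13, (20)], also $v_m\to v^*$. For infinite-dimensional $L^p$ with $p>2$ and feasible sets with interior, Corollary 3.1 shows that $q=p$ is the smallest exponent for which this statement applies to any problem.

### 3.3. The best condition number

In finite dimensions admissible pairs always exist, and the question becomes quantitative. Write $\operatorname{osc}_{\mathcal S}\varphi=\sup_{\mathcal S}\varphi-\inf_{\mathcal S}\varphi$. Suppose that $q=2$, that (2) is run with the constant step $\varrho_m=\zeta/L$, and that $v_0$ minimizes $\varphi$ on $\mathcal S$. Then (13) gives

$$\sum_m\|t_m-v^*\|^2\le\frac1{\mu\zeta}\cdot\frac{L}{\gamma}\operatorname{osc}_{\mathcal S}\varphi.$$

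This leads to the two quantities

$$\kappa(\mathcal S)=\inf\Big\{\frac L\gamma\operatorname{osc}_{\mathcal S}\varphi:\ (\varphi,B)\text{ admissible of order }2\Big\},$$

$$\beta(\mathcal S)=\inf\{\operatorname{osc}_{\mathcal S}\psi:\ \psi\text{ strongly convex on }\mathcal S\text{ with constant }1\}.$$

The second is the usual size parameter of mirror descent. It involves no bifunction.

**Theorem 3.4.** *If a convex set $\mathcal S$ lies in the ball of radius $R$ about the origin, then*

$$\beta(\mathcal S)\le4096\,\kappa(\mathcal S)+4R^2. \tag{14}$$

*If $\mathcal S$ is the closed unit ball of a normed space of finite dimension at least 2, then*

$$\frac{\beta(\mathcal S)}{5120}\le\kappa(\mathcal S)\le2\beta(\mathcal S). \tag{15}$$

*Proof.* For $q=2$, every member of $\mathcal A$ has oscillation at most $4096(L/\gamma)\operatorname{osc}_{\mathcal S}\varphi+4R^2$. Theorem 3.1(i) gives (14).

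Let $\mathcal S$ be the unit ball. By Auerbach's lemma there are unit vectors $d,d'$ with $\delta(d,d')\ge1/2$. Lemma 3.1 at $x=0$ gives $2\operatorname{osc}_{\mathcal S}\varphi\ge\gamma/(128L)$, so $\kappa(\mathcal S)\ge1/256$. Hence $4\le1024\,\kappa(\mathcal S)$, and (14) gives the first inequality in (15).

For the second, let $\psi$ be bounded and strongly convex on $\mathcal S$ with constant $1$, and let $0<\varepsilon<1$. Convolve $x\mapsto\psi((1-\varepsilon)x)$ with a smooth probability density of sufficiently small support. The result is a kernel on $\mathcal S$ that is strongly convex with constant $(1-\varepsilon)^2$ and has oscillation at most $\operatorname{osc}_{\mathcal S}\psi$. Apply Remark 3.1 and let $\varepsilon\to0$. □

## 4. Illustrative examples

**Example 4.1 (translates are needed).** Let $E=\ell^p$ with $1<p<2$, let $\mathcal S$ be the closed ball of radius 4, and put

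$$\varphi(x)=\theta(\|x\|),\qquad\theta(r)=\tfrac12r^2+1-\cos r.$$

The function $\theta$ is smooth, increasing and strictly convex on $[0,\infty)$, with $\theta'(0)=0$. Since the norm is uniformly convex and uniformly smooth, $\varphi$ is regular.

Let $J$ be the normalized duality map. Then $\nabla\varphi(x)=c(x)Jx$, where $c(x)=1+\sin\|x\|/\|x\|\ge1/2$ and $c(0)=2$. By [2], $\langle Jv-Jt,v-t\rangle\ge(p-1)\|v-t\|^2$. Hence $B_\varphi$ satisfies (3) with $\gamma=(p-1)/2$, and by (5) it satisfies (4) with $L=1$.

Now let $C\ge0$ and let $Q$ be a continuous quadratic form. Since $\theta''(\pi)=0$, the second derivative of $r\mapsto(C\varphi+Q)(re)$ at $r=\pi$ equals $2Q(e)$ for every unit vector $e$. If $C\varphi+Q$ were strongly convex on $\mathcal S$, then $\sqrt Q$ would be an equivalent Hilbert norm on $\ell^p$. This is impossible.

**Example 4.2 (the quadratic term is needed).** On $\mathcal S=[0,1]$, the bifunction $B(v,t)=t-v$ satisfies (3) with $\gamma=1$. It satisfies (4) for every kernel and every $L>0$. Thus $\kappa(\mathcal S)=0<\beta(\mathcal S)$, and the last terms in (10) and (14) cannot be omitted.

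The remaining examples use a classical observation: if $\psi$ is strongly convex on $\mathcal S$ with constant $\sigma$ and $x\pm h\in\mathcal S$, then

$$\max\{\psi(x+h),\psi(x-h)\}\ge\psi(x)+\tfrac\sigma2\|h\|^2. \tag{16}$$

**Example 4.3 (sets with empty interior).** Let $E=\ell^p$ with $2<p<\infty$.

First take $\mathcal S=\{x:\sum_ix_i^2\le1\}$, and let $\psi$ be strongly convex on $\mathcal S$. Starting from $0$, apply (16) successively with $h=n^{-1/2}e_i$, $1\le i\le n$. This gives $x^{(n)}\in\mathcal S$ with $\psi(x^{(n)})\ge\psi(0)+\sigma/2$ and $\|x^{(n)}\|_p=n^{1/p-1/2}\to0$. So $\psi$ is not continuous. By Theorem 3.2, the hypotheses of [13, Theorem 3.2] cannot be met on $\mathcal S$.

Next take $\mathcal S=\{x:|x_i|\le1/i\text{ for all }i\}$. Let $\theta_i$ be the $C^1$ function equal to $r^2$ for $|r|\le1/i$ and affine on each remaining half-line. Since $|\theta_i'|\le2/i$ and $(1/i)\in\ell^{p'}$, the gradient of $\sum_i\theta_i(x_i)$ is bounded and uniformly continuous on $\ell^p$. Therefore $\|x\|_p^p+\sum_i\theta_i(x_i)$ is a regular kernel. Its second differences on $\mathcal S$ are at least $2\|h\|_2^2\ge2\|h\|_p^2$, so the hypotheses can be met on this set.

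**Example 4.4 (dependence on the dimension).** Let $\mathcal S$ be the unit ball of $\ell_p^n$, with $2\le p\le\infty$ and $n\ge2$. The function $\frac12\|x\|_2^2$ and inequality (16) with $h=n^{-1/p}e_i$ show that $\beta(\mathcal S)=\frac12n^{1-2/p}$. By (15),

$$\frac{n^{1-2/p}}{10240}\le\kappa(\mathcal S)\le n^{1-2/p}.$$

Now let $\mathcal S$ be the set of strictly positive probability vectors in $\ell_1^n$. The kernel $\sum_iv_i\log v_i$ generates the Kullback–Leibler distance used in the experiments of [13]. By Pinsker's inequality and (5), $\kappa(\mathcal S)\le\log n$.

For the reverse estimate, start from the uniform vector on $2^k$ coordinates, where $k=\lfloor\log_2n\rfloor$, and halve its support $k$ times. Each step has length $1$. Contracting these vectors slightly towards the barycentre and applying (16), we obtain $\beta(\mathcal S)\ge k/2$. By (14), $\kappa(\mathcal S)\ge(k/2-4)/4096$. For large $n$, the Kullback–Leibler distance therefore attains the best condition number among all kernels, up to an absolute factor.

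## 5. Conclusions

For bifunctions that are convex in the second variable, strong pseudomonotonicity and the Bregman Lipschitz-type condition do not make the kernel strongly convex. On a bounded set where the kernel is bounded, they do make a suitable average of its translates and of quadratic terms strongly convex. This identifies the bounded feasible sets, and the feasible sets with interior, to which the strong convergence theorem of [13] can apply. For the exponent $q=2$ used there, both characterizations are exact. For $q>2$ our necessary condition loses an arbitrarily small amount in the exponent, and we have not determined whether that loss can be removed.
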